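# THE OPTIMAL DIMENSION-FREE RATE FOR MONOTONE LIMIT VECTOR VARIATIONAL INEQUALITIES WITH SCALARIZED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a monotone Lipschitz vector variational inequality on a known compact convex set. The cost mapping is accessible only through a sequence of inexact scalarizations, whose weights are fixed in advance but otherwise arbitrary. Each of the first $N$ terms can be evaluated $s$ times before the next one replaces it. For sufficiently small positive error levels, we prove that the best expected gap a randomized method can guarantee, uniformly in the numbers of variables and criteria, has exact order $1/(s+\log\log N)$. With one evaluation per term, the residual can be driven to zero almost surely under arbitrary vanishing errors, whereas deterministic methods have no uniform rate. For potential mappings and $s=1$, the optimal order is $1/\log N$, up to a factor $\log\log N$.

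**Keywords:** Vector variational inequality; non-stationarity; scalarization; approximation sequence; one-level method; oracle complexity.

## 1. Introduction

Take a convex set $D\subset\mathbb R^n$, a convex cone $C\neq\mathbb R^m$ with interior points, and a mapping $G$ from $D$ to the $m\times n$ matrices. The *vector variational inequality* (VVI) asks for a point $x^*\in D$ with

$$\text{(VVI)}\qquad G(x^*)(y-x^*)\notin-\operatorname{int}C\quad\forall y\in D;$$

see [9] for the background. Every nonzero weight vector $q$ in the dual cone $C^*$ gives a scalar variational inequality with the mapping $G^\top(\cdot)q$, and the solutions of these problems make up the solution set of VVI.

In a *limit* problem the data are replaced by a sequence of approximations. Konnov [10], [11] developed penalty methods for scalar limit problems which need no concordance between their parameters and the errors. Bianchi, Konnov and Pini [3] carried this approach over to VVIs by means of a set-valued scalarization. Their method has two levels: each approximate problem is solved completely, and the cluster points of the solutions solve VVI.

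The hypotheses of [3] on the cones and on the scalarized mappings are one-sided. Successive approximations may therefore reflect different trade-offs between the criteria, and need not converge to any single scalar problem. This raises a basic question. Must the approximate problems be solved one by one, or can the work done on one of them be carried over to the next?

We answer this question for monotone Lipschitz problems on a known compact set. A method receives $N$ approximate scalarizations in turn and may evaluate each at $s$ points. The sequence does not depend on the random choices of the method. Let $L$ be the Lipschitz constant and $R$ the diameter of $D$, and let the scalarizations be bounded by $LR$. For sufficiently small positive error levels, the best expected gap that can be guaranteed uniformly in $n$ and $m$ has exact order

$$\frac{LR^2}{s+\log\log N}\tag{1.1}$$

(Theorem 4.4). Thus a *one-level* method, which evaluates each approximation only once, has a dimension-free rate however the weights move. On the other hand, $N$ approximations are worth only $\log\log N$ iterations in the worst case. To reach a small accuracy $\varepsilon LR^2$, one must either spend of order $1/\varepsilon$ evaluations on a single approximation, or use doubly exponentially many approximations. For convex vector optimization, a single exponential is necessary and sufficient when $s=1$ (Theorem 5.1).

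The lower bounds use many variables and many criteria, and make no claim for fixed $n$ or $m$. The constants in (1.1) are not of practical size. Approximations of $D$ are not considered.

For a single monotone mapping, the order $LR^2/s$ is classical [13], [14]. Guarantees for tracking non-stationary problems usually involve a bound on the variation of the data [2], [17]. Closest to our setting are selective prediction [6], [15] and selective learning [16], where a random time scale gives logarithmic rates for arbitrary, fully observed sequences. We borrow that idea. The analysis in [16] telescopes the minimal values of block averages, and monotone mappings have no such values. We use instead a nonlinear estimate in the spirit of Feischl's relaxed quasi-orthogonality for linear Galerkin methods [8]. The lower bound combines the usual random rotation argument [5], [18] with a new family of linear systems, whose averages perform a bisection over time scales reminiscent of [7].

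Section 2 describes the setting and a scalar iteration. The one-level method is studied in Section 3, and its optimality in Section 4. Section 5 treats potential mappings.

## 2. Preliminary results

Logarithms are to base 2. We write $\Pi$ for the Euclidean projection onto $D$, and $\mathcal N_D(x)$ for the normal cone. As in [3], let $P(C^*)$ be the convex hull of the unit vectors of $C^*=\{q:\langle q,z\rangle\ge0\ \forall z\in C\}$, and put

$$F(x)=\{G^\top(x)q:\ q\in P(C^*)\}.$$

**Proposition 2.1** ([3, Proposition 2.3]). *A point $x\in D$ solves VVI if and only if $0\in F(x)+\mathcal N_D(x)$.*

The available data are mappings $g_k:D\to\mathbb R^n$. We use the following assumptions.

**(A1)** *$D$ is nonempty, convex and compact, of diameter at most $R$. The mapping $G$ is continuous and $C$-monotone, that is, $(G(x)-G(y))(x-y)\in C$ for $x,y\in D$.*

**(A2)** *For each $k$ there is $q_k\in P(C^*)$ such that $h_k=G^\top(\cdot)q_k$ is $L$-Lipschitz, and*

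$$\|h_k(x)\|\le LR,\qquad\|g_k(x)-h_k(x)\|\le\delta_kLR\qquad\forall x\in D.$$

Each $h_k$ is then monotone. Nothing is assumed about the variation of $q_k$. Accuracy is measured by the residual and the gap,

$$\rho(x)=\operatorname{dist}\big(0,F(x)+\mathcal N_D(x)\big),\qquad\gamma(x)=\min_{q\in P(C^*)}\max_{y\in D}\langle G^\top(y)q,x-y\rangle.$$

Monotonicity gives $0\le\gamma\le R\rho$, and **A2** gives $\gamma\le LR^2$. The function $\gamma$ is continuous. By Minty's lemma and Proposition 2.1, its zeros are the solutions of VVI.

An *$(N,s)$-method* knows $D$, $L$ and $R$. For $k=1,\dots,N$, in this order, it evaluates $g_k$ at no more than $s$ adaptively chosen points of $D$. It then returns a point $\hat x\in D$. It may be randomized, and its memory and computations are unrestricted. Define

$$\mathcal E(N,s,\delta)=\inf_{\text{methods}}\ \sup\ \frac{\mathbb E\,\gamma(\hat x)}{LR^2},$$

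where the supremum is over all $n$, $m$ and all data satisfying **A1–A2** with $\delta_k\le\delta$.

**Remark 2.2.** i. Let $G$ be Lipschitz, let $G^k\to G$ uniformly on $D$, and let the approximate cones satisfy the condition $\operatorname{Ls}C_k^*\subseteq C^*$ of [3]. Choose any $q_k'\in P(C_k^*)$. All cluster points of $\{q_k'\}$ lie in $P(C^*)$ by [3, Lemma 3.2]. Hence $g_k=(G^k)^\top q_k'$ satisfies **A2** with a suitable $L$ and $\delta_k\to0$.

ii. In [3], $G^k$ is tied to $G$ only through its scalarization $F^k$. For a unit vector $q_k\in C^*$, the choice $C_k=\{z:\langle q_k,z\rangle\ge0\}$, $G^k(x)=q_kg_k(x)^\top$ gives $C_k^*\subseteq C^*$ and $F^k(x)=\{g_k(x)\}$. Those hypotheses therefore guarantee no information beyond $g_k$ and $q_k$. Our lower bounds hold even if $C$ and all the $q_k$ are disclosed. They do not apply when an approximation of the whole matrix $G$ can be evaluated.

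In the rest of this section and in Section 3 we rescale so that $L=R=1$.

We shall use the fast extragradient iteration of Lee and Kim [12], which builds on [19], in a projected form (cf. [4]). It is convenient to treat the values of the mapping as free variables. Fix $z_0\in D$ and an integer $T\ge1$, and put $K=2T$. Given $Y=(Y_1,\dots,Y_K)\in(\mathbb R^n)^K$, set $Y_0=\nu_0=0$ and, for $j=0,\dots,T-1$,

$$\begin{aligned}\bar z_j&=\frac{z_0+jz_j}{j+1},& y_j&=\Pi\Big(\bar z_j-\frac j{j+1}(Y_{2j}+\nu_j)\Big),\\ z_{j+1}&=\Pi(\bar z_j-Y_{2j+1}),&\nu_{j+1}&=\bar z_j-Y_{2j+1}-z_{j+1}.\end{aligned}$$

Then $\nu_j\in\mathcal N_D(z_j)$. Write

$$\xi_{2j+1}(Y)=y_j,\qquad\xi_{2j+2}(Y)=z_{j+1},\qquad r(Y)=Y_K+\nu_T.$$

The point $\xi_i(Y)\in D$ depends only on $Y_1,\dots,Y_{i-1}$, and it is where the $i$-th value is to be taken. We give $(\mathbb R^n)^K$ the Hilbert norm $|Y|^2=\sum_i49^{-i}\|Y_i\|^2$.

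**Lemma 2.3.** *i. If $f_1,\dots,f_K:D\to\mathbb R^n$ are 1-Lipschitz, then $Y\mapsto(f_i(\xi_i(Y)))_{i=1}^K$ is a contraction with constant $1/3$. When all $f_i$ equal $f$, we denote it by $\Phi_f$ and its fixed point by $Y^f$.*

*ii. If $f$ is 1-Lipschitz and monotone, then*

$$\|r(Y)\|\le\frac2T+2\cdot7^K|Y-Y^f|\qquad\forall Y.\tag{2.1}$$

Proof: Both $\Pi$ and $\mathrm{Id}-\Pi$ are nonexpansive. By induction, replacing $Y$ by $Y'$ changes each of $z_j$ and $\nu_j$ by at most $\sum_{l<2j}\|Y_l-Y_l'\|$. Hence

$$\|\xi_i(Y)-\xi_i(Y')\|\le2\sum_{l<i}\|Y_l-Y_l'\|,\qquad\|r(Y)-r(Y')\|\le\sum_{l\le K}\|Y_l-Y_l'\|\le2\cdot7^K|Y-Y'|.$$

Since $2\sum_{l\ge1}7^{-l}=1/3$, Young's convolution inequality gives i.

For ii, it remains to show that $\|r(Y^f)\|\le2/T$. We recall the known argument. Take $Y=Y^f$ and put

$$v_j=f(z_j)+\nu_j,\qquad u_j=f(y_j)+\nu_{j+1},\qquad w_j=z_j-z_0.$$

Then $(j+1)u_j=jw_j-(j+1)w_{j+1}$, and

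$$\|v_{j+1}-u_j\|\le\|z_{j+1}-y_j\|\le\Big\|\frac j{j+1}v_j-u_j\Big\|.$$

Squaring and rearranging gives

$$\begin{aligned}\frac{(j+1)^2}2\|v_{j+1}\|^2-\frac{j^2}2\|v_j\|^2&\le\langle jw_j-(j+1)w_{j+1},\,(j+1)v_{j+1}-jv_j\rangle\\&=j\langle v_j,w_j\rangle-(j+1)\langle v_{j+1},w_{j+1}\rangle-j(j+1)\langle v_{j+1}-v_j,w_{j+1}-w_j\rangle.\end{aligned}$$

The last scalar product is nonnegative, because $f+\mathcal N_D$ is monotone. Summation yields $\frac{T^2}2\|v_T\|^2\le T\|v_T\|$, and $v_T=r(Y^f)$. □

## 3. Convergence of a one-level method

We shall show that, on most time scales, the above iteration cannot distinguish an arbitrary sequence from a stationary one. This rests on the following estimate.

**Lemma 3.1.** *Let $E_0,\dots,E_H$, with $H=2^t$, be the orthogonal projections onto increasing closed subspaces of a Hilbert space. Let $\Phi$ be a contraction of this space with constant $1/3$, and let $Z_a$ be the fixed point of $E_a\Phi$. Put $\Delta(a,b)=\|(E_b-E_a)\Phi Z_a\|$ for $a\le b$. Then*

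$$\frac1H\sum_{\ell=0}^{H-1}\Delta(\ell,\ell+1)^2\le\Big(\frac78\Big)^t\Delta(0,H)^2.$$

Proof: Let $a\le c\le b$, $u=\Delta(a,c)$ and $v=\|(E_b-E_c)\Phi Z_a\|$. By orthogonality, $u^2+v^2=\Delta(a,b)^2$. The identity

$$Z_c-Z_a=E_c(\Phi Z_c-\Phi Z_a)+(E_c-E_a)\Phi Z_a$$

gives $\|Z_c-Z_a\|\le3u/2$. Therefore $\Delta(c,b)\le v+u/2$, and

$$\Delta(a,c)^2+\Delta(c,b)^2\le u^2+(v+u/2)^2\le\tfrac74\Delta(a,b)^2.$$

Bisect $[0,H]$ successively $t$ times and divide by $2^t$. □

Given $T$, put

$$K=2T,\qquad H=2^{64K},\qquad N_T=K^H,$$

so that $\log\log N_T\le129T$. For $0\le\ell\le H$, divide $\{1,\dots,N_T\}$ into $K^\ell$ consecutive *blocks of level $\ell$* of equal length. Let $g_I$ and $h_I$ be the averages of $g_k$ and $h_k$ over a block $I$.

**Method $\mathcal M_T$.** Choose $\ell\in\{0,\dots,H-1\}$ uniformly at random, and then a block $I$ of level $\ell$ uniformly at random. Let $I_1,\dots,I_K$ be its sub-blocks of level $\ell+1$, in increasing order. Compute successively

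$$Y_i=g_{I_i}(\xi_i(Y)),\qquad i=1,\dots,K,$$

and return $\hat x=\xi_K(Y)$.

The point $\xi_i(Y)$ is known before the block $I_i$ begins. Hence $\mathcal M_T$ is an $(N_T,1)$-method. It also computes the vector $r(Y)$.

**Theorem 3.2.** *Let **A1–A2** hold with $L=R=1$ and $\delta_k\le\delta$ for $k\le N_T$. Then*

*i. $\rho(\hat x)\le\|r(Y)\|+\delta$;*

*ii. if $\delta\le100^{-T}$, then $\mathbb E\|r(Y)\|\le5/T$.*

Proof: Since $F(\hat x)$ is convex, it contains $h_{I_K}(\hat x)$. This vector is within $\delta$ of $Y_K$, and $\nu_T\in\mathcal N_D(\hat x)$. This proves i.

For ii, let $W=Y^{h_I}$, and let $\Psi$ be the contraction of Lemma 2.3 with $f_i=h_{I_i}$. We have $|Y-\Psi Y|\le\delta$, whence

$$|Y-W|\le\tfrac32\big(\delta+|\Psi W-W|\big).\tag{3.1}$$

The $i$-th component of $\Psi W$ is that of $\Phi_{h_{I_i}}W$. Thus

$$|\Psi W-W|^2\le\sum_{i=1}^K|\Phi_{h_{I_i}}W-W|^2.\tag{3.2}$$

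Consider the functions $Z:\{1,\dots,N_T\}\to(\mathbb R^n)^K$, with $\|Z\|^2$ equal to the mean of $|Z(k)|^2$. Let $E_\ell$ be averaging over the blocks of level $\ell$, and put $(\Phi Z)(k)=\Phi_{h_k}(Z(k))$. Lemma 3.1 applies, and $\Delta(0,H)\le\|\Phi Z_0\|\le1$.

Since $\Phi_f$ is linear in $f$, the fixed point $Z_\ell$ equals $Y^{h_I}$ on each block $I$ of level $\ell$. Consequently, $(E_{\ell+1}-E_\ell)\Phi Z_\ell$ equals $\Phi_{h_{I_i}}W-W$ on $I_i$. The mean of the right side of (3.2) over the blocks of level $\ell$ is therefore $K\Delta(\ell,\ell+1)^2$. Averaging over $\ell$, we obtain

$$\mathbb E|\Psi W-W|\le\sqrt K\,(7/8)^{32K}\le\sqrt K\,70^{-K}.$$

The mapping $h_I$ is monotone, so (2.1) and (3.1) give

$$\mathbb E\|r(Y)\|\le\frac2T+3\cdot49^T\delta+3\sqrt K\,10^{-K}\le\frac5T.\qquad\square$$

Part i provides a computable certificate. It allows us to treat infinite sequences without any knowledge of the errors.

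**Corollary 3.3.** *Let **A1–A2** hold with $\delta_k\to0$. There is a randomized method, independent of $\{\delta_k\}$, which evaluates each $g_k$ at most once and produces points $x_k$ from $g_1,\dots,g_k$ such that, almost surely:*

*i. $\rho(x_k)\to0$, and every cluster point of $\{x_k\}$ solves VVI;*

*ii. $\rho(x_k)=O(1/\log\log k)$, provided that $\delta_k=O((\log k)^{-\alpha})$ for some $\alpha>0$.*

Proof: Let cycle $j$ consist of the indices $4^j<k\le4^{j+1}$. In this cycle, for every $T$ with $N_T\le2^j$, run $\mathcal M_T$ independently $j$ times on disjoint segments. This needs at most $j^22^j\le3\cdot4^j$ indices. Let $x^j$ be the output with the smallest $\|r(Y)\|$. Let $x_k$ be the latest available $x^j$, or $z_0$ if there is none.

Denote by $\bar\delta_j$ the largest error in cycle $j$. Let $T_j$ be the largest $T$ with $N_T\le2^j$ and $\bar\delta_j\le100^{-T}$. It exists for large $j$ and tends to infinity. By Markov's inequality, all $j$ runs of $\mathcal M_{T_j}$ have $\|r(Y)\|>10/T_j$ with probability at most $2^{-j}$. By the Borel–Cantelli lemma and Theorem 3.2-i, almost surely

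$$\rho(x^j)\le10/T_j+\bar\delta_j\le11/T_j$$

for all large $j$. Since $\gamma\le\rho$ and $\gamma$ is continuous, i follows. Under the hypothesis of ii, $T_j\ge c\log j$ for some $c>0$ and all large $j$. □

## 4. Optimality results

All our examples have $C=\mathbb R^N_+$, rows $h_1^\top,\dots,h_N^\top$ of $G$, and $q_k=e_k$. For a probability vector $\beta\in\mathbb R^N$, write $h_\beta=\sum_k\beta_kh_k$, and use the same notation for other families. The set $P(C^*)$ contains all probability vectors, and each of its elements is such a vector multiplied by a number at least 1. Hence

$$\gamma(x)=\min_\beta\max_{y\in D}\langle h_\beta(y),x-y\rangle.\tag{4.1}$$

We first put the rotation argument of [5], [18] in the form that we need.

**Lemma 4.1.** *Let $A_1,\dots,A_N:\mathbb R^d\to\mathbb R^d$ be monotone, $L$-Lipschitz, and bounded by $LR$ on $B=\{w:\|w\|\le R/2\}$. Let $\varepsilon>0$, and let $S_0\subseteq\dots\subseteq S_{Ns}$ be sets of coordinates such that:*

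*i. if $(k-1)s<l\le ks$ and $w$ is supported in $S_{l-1}$, then $A_k(w)$ is supported in $S_l$;*

*ii. $\max_{w'\in B}\langle A_\beta(w'),w-w'\rangle\ge\varepsilon$ for every $\beta$ and every $w$ supported in $S_{Ns}$.*

*Then, for every $\delta>0$ and every $(N,s)$-method, there are data satisfying **A1–A2** with $\delta_k\le\delta$ and $\mathbb E\gamma(\hat x)\ge\varepsilon/4$. Here $D$ is a ball and $h_k(x)=UA_k(U^\top x)$ for a linear isometry $U:\mathbb R^d\to\mathbb R^n$.*

Proof: Let $D$ be the ball of radius $R/2$ about the origin, and put $\eta=\min\{\delta R,\varepsilon/(2LR)\}$. Let $\sigma$ act on each coordinate by $\tau\mapsto\operatorname{sign}(\tau)\max\{|\tau|-\eta/\sqrt d,0\}$. Then $\|w-\sigma(w)\|\le\eta$. Thus **A1–A2** hold for

$$g_k(x)=UA_k(\sigma(U^\top x)).$$

Choose $U$ uniformly at random, and denote its columns by $u_i$. We may assume that the method makes exactly $s$ evaluations of each $g_k$. Let $\pi_l$ be the coordinate projection associated with $S_l$. Consider an auxiliary run in which the $l$-th query $x_l$, addressed to $g_k$, receives the answer $UA_k(\sigma(\pi_{l-1}U^\top x_l))$. Let $x_{Ns+1}$ be its output.

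By i and induction, $x_l$ depends only on the random choices of the method and on the columns $u_i$ with $i\in S_{l-1}$. Given these, every other column is uniform on the unit sphere of a subspace of dimension at least $n-d$. Hence

$$\mathbb E\langle u_i,x_l\rangle^2\le\frac{R^2}{n-d}\qquad(i\notin S_{l-1}).$$

For large $n$, Chebyshev's inequality shows that, with probability at least $1/2$, all these finitely many scalar products are at most $\eta/\sqrt d$ in absolute value.

On this event the auxiliary and actual runs coincide, and $\sigma(U^\top\hat x)$ is supported in $S_{Ns}$. Taking $y=Uw'$ in (4.1) and using ii, we get $\gamma(\hat x)\ge\varepsilon-LR\eta\ge\varepsilon/2$. So $\mathbb E\gamma(\hat x)\ge\varepsilon/4$ on average over $U$, and hence for some fixed $U$. □

We now describe the main construction. Fix $t,s\ge1$, and put $H=2^t-1$ and $N=2^H$. For $0\le\ell\le H$, divide $\{1,\dots,N\}$ into $2^\ell$ consecutive equal blocks of level $\ell$. Let $I_\ell(k)$ be the one containing $k$.

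Arrange the levels $1,\dots,H$ in the bisection tree. Its root is $\ell_1=2^{t-1}$. An odd multiple $\ell$ of $2^i$, with $i\ge1$, has the children $\ell^\pm=\ell\pm2^{i-1}$. The odd levels are the leaves, and each branch has $t$ nodes.

Introduce the following real unknowns:

- $a_\ell$, for $1\le\ell\le H$;
- $p_I$, for each block $I$ of level $1,\dots,H$;
- $u_{I,\tau}$ and $v_{I,\tau}$, for each such block and each $\tau\in\{\min I-1,\max I\}$;
- $z_{j,i}$, for $1\le j\le N$ and $1\le i\le s+1$.

We use $z_{j,0}$ as another name for $p_{\{j\}}$. Let $[\,\cdot\,]$ be 1 if the enclosed statement holds, and 0 otherwise. For each $k$, consider the system

$$\begin{aligned}&\text{(a)}&&a_{\ell_1}=1;\\&\text{(b)}&&p_I-[k\in I]\,a_\ell=0\quad(I\text{ of level }\ell);\\&\text{(c)}&&a_{\ell^+}-p_{I_\ell(k)}=0,\qquad a_{\ell^-}-a_\ell+p_{I_\ell(k)}=0\quad(\ell\text{ even});\\&\text{(d)}&&u_{I,\tau}-[k>\tau]\,p_I=0,\qquad v_{I,\tau}-[k\le\tau]\,u_{I,\tau}=0;\\&\text{(e)}&&[k=j]\,(z_{j,i}-z_{j,i-1})=0.\end{aligned}$$

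Each equation is indexed by the first unknown written in it. The system thus reads $M_kx=b$, with a square matrix $M_k$. Its entries belong to $\{0,\pm1\}$, with at most three nonzero entries in a row and five in a column. Hence $\|M_k\|\le\sqrt{15}<4$.

In an averaged system $M_\beta x=b$, equations (a)–(c) search for a level at which $\beta$ splits appreciably between blocks. If they find one, (d) makes the unknowns $v_{I,\tau}$ of that level non-negligible. Otherwise $\beta$ is concentrated on one index, and (e) comes into play.

**Lemma 4.2.** *For every probability vector $\beta$:*

*i. the system $M_\beta x=b$ has a solution $x^\beta$ with $\|x^\beta\|\le3\sqrt{t+s}$;*

*ii. if all the components $v_{I,\tau}$ and $z_{j,s+1}$ of $x$ vanish, then*

$$\|M_\beta x-b\|\ge\frac1{400\sqrt{t+s}}.$$

Proof: Put

$$\beta(I)=\sum_{k\in I}\beta_k,\qquad\beta_\tau^-=\sum_{k\le\tau}\beta_k,\qquad\beta_\tau^+=1-\beta_\tau^-,\qquad c_\ell=\sum_{I\text{ of level }\ell}\beta(I)^2.$$

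Note that $c_0=1$ and $c_{\ell+1}\ge c_\ell/2$. Averaging replaces each bracket by its probability under $\beta$, and $p_{I_\ell(k)}$ by $\sum_I\beta(I)p_I$, the sum being over level $\ell$.

i. A solution is given by

$$a_{\ell_1}=1,\qquad a_{\ell^+}=c_\ell a_\ell,\qquad a_{\ell^-}=(1-c_\ell)a_\ell,\qquad p_I=\beta(I)a_\ell,$$

$$u_{I,\tau}=\beta_\tau^+p_I,\qquad v_{I,\tau}=\beta_\tau^-u_{I,\tau},\qquad z_{j,i}=p_{\{j\}}.$$

At each of the $t$ depths of the tree, the numbers $a_\ell$ are nonnegative and sum to 1. Therefore $\|x^\beta\|^2\le t+t+2t+2t+(s+1)\le9(t+s)$.

ii. Suppose that $\varepsilon=\|M_\beta x-b\|<1/(400\sqrt{t+s})$. Let $\varepsilon_0$ be the absolute residual of (a). For $\ell\ge1$, let $\varepsilon_\ell$ be the Euclidean norm of the residuals of (b) and (d) for the blocks of level $\ell$, together with those of (c) for this $\ell$. These groups of equations are disjoint, so $\sum_{\ell\ge0}\varepsilon_\ell^2\le\varepsilon^2$.

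Fix $\ell\ge1$, and let $I$ range over its blocks. By (b), $\|(p_I-\beta(I)a_\ell)_I\|\le\varepsilon_\ell$. For even $\ell$, (c) then gives

$$|a_{\ell^+}-c_\ell a_\ell|\le2\varepsilon_\ell,\qquad|a_{\ell^-}-(1-c_\ell)a_\ell|\le2\varepsilon_\ell.\tag{4.2}$$

Since $v_{I,\tau}=0$, the number $\beta_\tau^-\beta_\tau^+|p_I|$ is at most the sum of the two absolute residuals in (d). Let $\theta_I\le1/2$ be the sum of $\beta_\tau^-\beta_\tau^+$ over the two values of $\tau$ attached to $I$. Then $\|(\theta_Ip_I)_I\|\le2\varepsilon_\ell$, and so

$$|a_\ell|\,\|(\theta_I\beta(I))_I\|\le\tfrac52\varepsilon_\ell.\tag{4.3}$$

To bound this norm from below, let $\mu^-$, $\mu$ and $\mu^+$ be the masses before, in and after $I$. They sum to 1, and $1-\mu\ge1-\sqrt{c_\ell}\ge(1-c_\ell)/2$. Hence

$$\theta_I=\mu(1-\mu)+2\mu^-\mu^+\ge(1-\mu)(\mu+\mu^-)(\mu+\mu^+)\ge\frac{1-c_\ell}4\min\{\mu+\mu^-,\mu+\mu^+\}.$$

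Order the blocks from left to right. The square of the last minimum is at least

$$\omega_I=\min\Big\{\sum_{J\le I}\beta(J)^2,\ \sum_{J\ge I}\beta(J)^2\Big\}.$$

Dividing $[0,c_\ell]$ into consecutive intervals of lengths $\beta(I)^2$, we see that

$$\sum_I\beta(I)^2\omega_I\ge\int_0^{c_\ell}\min\{y,c_\ell-y\}\,dy=\frac{c_\ell^2}4.$$

Thus $\|(\theta_I\beta(I))_I\|\ge c_\ell(1-c_\ell)/8$, and (4.3) yields

$$|a_\ell|\min\{c_\ell,1-c_\ell\}\le40\varepsilon_\ell.\tag{4.4}$$

Now follow the branch $\ell_1,\dots,\ell_t$ which passes from $\ell$ to $\ell^+$ if $c_\ell\ge1/2$, and to $\ell^-$ otherwise. By (4.2) and (4.4), $|a_{\ell_{i+1}}-a_{\ell_i}|\le42\varepsilon_{\ell_i}$. Consequently,

$$|a_{\ell_i}-1|\le\varepsilon_0+42\sum_{j<i}\varepsilon_{\ell_j}\le42\sqrt t\,\varepsilon<\tfrac12\qquad(1\le i\le t).$$

By (4.4), each level on the branch has either $c_\ell>3/4$ or $c_\ell<1/4$.

The branch describes the bisection of $[0,H+1]$ in which the midpoint becomes the left endpoint in the first case, and the right endpoint in the second. After $t$ steps we reach an interval $[\ell,\ell+1]$ with $c_\ell>3/4$. If $\ell<H$, then $c_{\ell+1}<1/4$, which contradicts $c_{\ell+1}\ge c_\ell/2$. So $H$ lies on the branch, $a_H>1/2$ and $c_H>3/4$.

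Since $c_H\le\max_j\beta_j$, some $\beta_j$ exceeds $3/4$. Then (b) gives $p_{\{j\}}\ge3/8-\varepsilon>1/3$. Summing (e) over $i$ and using $z_{j,s+1}=0$, we reach the contradiction

$$\tfrac14<\beta_jp_{\{j\}}\le\sqrt{s+1}\,\varepsilon<\tfrac1{400}.\qquad\square$$

**Theorem 4.3.** *There is an absolute constant $c>0$ such that*

$$\mathcal E(N,s,\delta)\ge\frac c{s+\log\log N}\qquad\text{for all }N\ge4,\ s\ge1,\ \delta>0.$$

*The bound holds already for the Pareto cone, a ball $D$, and affine criteria with skew-symmetric linear parts.*

Proof: Take the least $t$ with $2^{2^t-1}\ge N$. Then $t\le\log\log N+2$. Since a method may ignore additional terms, it suffices to prove a bound of order $1/(t+s)$ for $N=2^{2^t-1}$. For $w=(x,\lambda)$, put

$$A_k(w)=(M_k^\top\lambda,\ b-M_kx),\qquad L=4,\qquad R=12\sqrt{t+s}.$$

These affine mappings have skew-symmetric linear parts of norm at most $L$. The point $w^\beta=(x^\beta,0)$ is a zero of $A_\beta$, and $\|w^\beta\|\le R/4$. In particular, $\|A_k\|\le LR$ on $B$.

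Each unknown labels two coordinates of $w$: itself and the multiplier of its equation. Let $S_0$ consist of the coordinates labelled by all $a_\ell$ and $p_I$. For $l=(k-1)s+i$, with $1\le i\le s$, let $S_l$ consist of $S_0$ and the coordinates labelled by

$$u_{I,\tau}\ \ (\tau<k),\qquad z_{j,i'}\ \ (j<k,\ i'\le s),\qquad z_{k,i'}\ \ (i'\le i).$$

The matrix $M_k$ links $u_{I,\tau}$ to $p_I$ only if $\tau<k$. It links $u_{I,\tau}$ to $v_{I,\tau}$ only if $\tau\ge k$, and then neither label belongs to $S_{l-1}$. Among the chains (e), only the $k$-th is present, and one evaluation advances along it by one place. Hence condition i of Lemma 4.1 holds. Moreover, $S_{Ns}$ contains no label $v_{I,\tau}$ or $z_{j,s+1}$.

By skew-symmetry,

$$\langle A_\beta(w'),w-w'\rangle=\langle A_\beta(w),w-w'\rangle=\langle A_\beta(w),w^\beta-w'\rangle.$$

The maximum over $w'\in B$ is at least $(R/4)\|A_\beta(w)\|$. For $w$ supported in $S_{Ns}$, this is at least $3/400$ by Lemma 4.2. Lemma 4.1 now gives $\mathbb E\gamma(\hat x)\ge3/1600$, while $LR^2=576(t+s)$. □

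The same proof applies if each evaluation is replaced by simultaneous evaluations at any prescribed finite number of points. Only the dimension $n$ in Lemma 4.1 has to increase.

We can now state the main result.

**Theorem 4.4.** *There are absolute constants $c,c'>0$ such that, for $N\ge4$, $s\ge1$ and $0<\delta\le10^{-s}/\log N$,*

$$\frac c{s+\log\log N}\le\mathcal E(N,s,\delta)\le\frac{c'}{s+\log\log N}.$$

Proof: Only the upper bound remains. Let $L=R=1$ and

$$T=\max\big\{\lfloor s/2\rfloor,\ \lfloor(\log\log N)/129\rfloor\big\}.$$

Then $s+\log\log N\le131(T+1)$ and $\delta\le100^{-T}$. If $T=0$, use $\gamma\le1$. Otherwise, either $N\ge N_T$ or $s\ge2T$.

In the first case, Theorem 3.2 gives $\mathbb E\rho(\hat x)\le6/T$. In the second, compute $Y_i=g_1(\xi_i(Y))$ for $i\le2T$, and return $\hat x=\xi_{2T}(Y)$. Then $|Y-Y^{h_1}|\le3\delta/2$, and (2.1) gives $\rho(\hat x)\le\|r(Y)\|+\delta\le6/T$. Since $\gamma\le\rho$, the proof is complete. □

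For one-level methods, randomization cannot be avoided.

**Proposition 4.5.** *There is an absolute constant $c>0$ such that, for every $N$ and every deterministic $(N,1)$-method, some data satisfying **A1–A2** with $\delta_k=0$ give $\gamma(\hat x)\ge cLR^2$.*

Proof: By [1], there is a retraction $\phi$ of the closed unit ball of $\ell_2$ onto its sphere, with some Lipschitz constant $\Lambda\ge1$. It satisfies

$$\langle\phi(y),y\rangle+1\ge1/\Lambda.\tag{4.5}$$

This is clear if $\|y\|\le1-1/\Lambda$. Otherwise $\phi(y)$ is within distance 1 of $y/\|y\|$, and the scalar product is nonnegative.

Let $D$ be the unit ball of $\mathbb R^{2N+2}$. We construct a linear isometry $J$ from a growing subspace of $\mathbb R^{2N+2}$ into $\ell_2$. When the method queries $x_k$, extend $J$ first so that its domain contains $x_k$, and then so that its range contains $\phi(Jx_k)$. Answer with $f_k=J^{-1}\phi(Jx_k)$. Finally, extend $J$ to the output $\hat x$. The domain has dimension at most $2N+1$, so some unit vector $e$ is orthogonal to it.

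Let $d_k$ be the unit vector in the direction of $\hat x-x_k$, with $d_k=0$ if these points coincide. Put

$$g_k(x)=h_k(x)=f_k+\langle d_k,x-x_k\rangle e-\langle e,x\rangle d_k.$$

These mappings have skew-symmetric linear parts and reproduce all the answers. They satisfy **A1–A2** with $L=R=2$.

Fix $\beta$, and put $\mu=\sum_k\beta_k\|\hat x-x_k\|$. Then $h_\beta(\hat x)=f_\beta+\mu e$, and the maximum in (4.1) equals

$$\langle f_\beta,\hat x\rangle+\sqrt{\|f_\beta\|^2+\mu^2}.$$

Since $\|f_\beta\|\le1$, this is at least $\sqrt{1+\mu^2}-1$. Since $\|Jf_\beta-\phi(J\hat x)\|\le\Lambda\mu$, it is also at least $1/\Lambda-2\Lambda\mu$, by (4.5). The larger of these two numbers is bounded below by a positive constant depending only on $\Lambda$. □

## 5. The potential case

Finally, we add the following assumption. It holds when $G$ is the Jacobian of the objective of a convex vector optimization problem.

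**(A3)** *Each $h_k$ is the gradient of a convex differentiable function $\varphi_k$ defined on a neighbourhood of $D$.*

Let $\mathcal E_0$ be defined as $\mathcal E$, with the supremum restricted to data satisfying **A3**. The upper bound below adapts the telescoping argument of Qiao and Valiant [16] to gradient steps.

**Theorem 5.1.** *There are absolute constants $c,c'>0$ such that, for $N\ge4$ and $\delta>0$,*

$$\frac c{\log N}\le\mathcal E_0(N,1,\delta)\le c'\,\frac{\log\log N}{\log N}+\delta.$$

Proof: For the upper bound, let $L=R=1$ and $\min_D\varphi_k=0$, so that $0\le\varphi_k\le1$ on $D$. Let $K$ be the largest integer with $K^K\le N$. It has order $\log N/\log\log N$. Form blocks as in Section 3, now with $H=K$, and choose $\ell$ and $I$ as in $\mathcal M_T$. Starting from any $x_0\in D$, put

$$x_i=\Pi\big(x_{i-1}-g_{I_i}(x_{i-1})\big),\qquad i=1,\dots,K.$$

Return $x_i$ for a uniformly random $i\in\{1,\dots,K\}$.

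Convexity, the descent lemma and the projection inequality give

$$\varphi_{I_i}(x_i)-\varphi_{I_i}(y)\le\tfrac12\|x_{i-1}-y\|^2-\tfrac12\|x_i-y\|^2+\delta\qquad\forall y\in D.$$

Take a minimizer $y$ of $\varphi_I$ and average over $i$. The mean of $\varphi_{I_i}(x_i)$ is then at most $\min_D\varphi_I+1/(2K)+\delta$. Convexity also gives $\gamma(x_i)\le\varphi_{I_i}(x_i)-\min_D\varphi_{I_i}$. If $\mu_\ell$ is the mean of $\min_D\varphi_I$ over the blocks of level $\ell$, it follows that

$$\mathbb E\gamma(\hat x)\le\frac1K\sum_{\ell=0}^{K-1}(\mu_\ell-\mu_{\ell+1})+\frac1{2K}+\delta\le\frac3{2K}+\delta.$$

For the lower bound, we may assume that $N=2^H$. Let $w$ have coordinates $p_I$, $u_{I,j}$ and $v_{I,j}$, where $I$ is a dyadic block of level $0,\dots,H$ and $j\in\{\min I,\max I\}$. With $\alpha=(H+1)^{-1/2}$, put

$$\psi_k(w)=\frac12\|w\|^2-\alpha\sum_{I\ni k}p_I+\frac12\sum_{I,j}\Big([k\ge j](u_{I,j}-p_I)^2+[k\le j](v_{I,j}-u_{I,j})^2\Big).$$

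The eigenvalues of its Hessian lie in $[1,5]$. We apply Lemma 4.1 with $A_k=\nabla\psi_k$, $L=5$, $R=4$ and $s=1$. Condition i holds if $S_k$ consists of all $p_I$ and those $u_{I,j}$ with $j\le k$.

The minimizer $w^\beta$ of $\psi_\beta$ has norm at most $\|\nabla\psi_\beta(0)\|\le1$. Its coordinates are nonnegative, because taking absolute values does not increase $\psi_\beta$. The equations $\nabla\psi_\beta(w^\beta)=0$ therefore give

$$p_I\ge\frac{\alpha\beta(I)}3,\qquad u_{I,j}\ge\frac{\beta([j,N])}3\,p_I,\qquad v_{I,j}\ge\frac{\beta([1,j])}2\,u_{I,j}.$$

Start from the block of level 0, and pass to a heavier half until the block is a singleton or has mass at most $2/3$. The final block $I$ has $\beta(I)\ge1/3$. In either case, one of its endpoints $j$ satisfies $\beta([1,j])\ge1/6$ and $\beta([j,N])\ge1/6$. Hence the coordinate $v_{I,j}$ of $w^\beta$ is at least $\alpha/2000$.

Every $w$ supported in $S_N$ is thus at distance at least $\alpha/2000$ from $w^\beta$. Let $w'$ be the point of the segment $[w^\beta,w]$ at distance $\alpha/4000$ from $w^\beta$. Then $w'\in B$, and strong monotonicity gives

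$$\langle A_\beta(w'),w-w'\rangle\ge\|w'-w^\beta\|^2=\frac1{4000^2(H+1)}.$$

This is condition ii. The mappings $h_k$ of Lemma 4.1 are the gradients of the convex functions $\psi_k(U^\top\cdot)$, so **A3** holds. □
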